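\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\vx{{\bm{x}}}
\def\vz{{\bm{z}}}
\def\vr{{\bm{r}}}
\def\vu{{\bm{u}}}
\def\vv{{\bm{v}}}
\def\vmu{{\bm{\mu}}}
\def\veps{{\bm{\epsilon}}}
\def\vsigma{{\bm{\sigma}}}
\def\vzeta{{\bm{\zeta}}}
\def\vzero{{\bm{0}}}
\def\vone{{\bm{1}}}
\def\mI{{\bm{I}}}
\def\mSigma{{\bm{\Sigma}}}
\def\gN{{\mathcal{N}}}
\def\oa{\overline{\alpha}}
\def\ob{\overline{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\lelbo}{L_{\mathrm{elbo}}}
\newcommand{\diag}{\mathrm{diag}}

\title{A Likelihood Ratio Proof of the Optimal Covariance\\
with Imperfect Mean in Diffusion Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

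\begin{document}
\maketitle

\begin{abstract}
Diffusion probabilistic models (DPMs) generate data through a chain of Gaussian transitions. \citet{bao2022estimating} determined the covariances that maximize the evidence lower bound, both when the mean is optimal and when it is imperfect. Their proof computes the moments of the true reverse transition, evaluates a KL divergence in closed form, and minimizes it. We give a proof that neither evaluates nor differentiates the objective. The log-likelihood ratio between the claimed optimum and any competitor is a polynomial in the prediction residual. This polynomial has the same expectation under the forward process as under the claimed optimum, so its expectation is a KL divergence and is nonnegative. The same few lines settle the mean, the diagonal covariance and the full covariance, in discrete and continuous time. They also give uniqueness and the exact loss of every competitor.
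\end{abstract}

\section{Introduction}

A diffusion probabilistic model (DPM) \citep{sohl2015deep,ho2020denoising,song2021score} learns to undo the gradual corruption of data by noise, one Gaussian transition at a time. When few transitions are used, their covariances have a large effect on likelihood and sample quality. \citet{bao2022analytic} found the best isotropic covariance. \citet{bao2022estimating} found the best state-dependent one, and their main theorem shows how it changes when the mean is a fixed, imperfect network: the conditional variance of the noise is replaced by the conditional mean squared error of the network.

However, the route to this short formula is indirect. It splits the KL divergence between two processes into steps, and replaces each true reverse transition by a Gaussian with the same moments. It then expands the divergence between two Gaussians and differentiates it. Finally, it computes the moments by the law of total variance and adds the squared bias of the mean. Three of these steps are lemmas imported from \citet{bao2022analytic}, and full covariances need a further optimization over matrices.

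To shorten the route, we compare the claimed optimum directly with a competitor. Let $\vr$ be the difference between the next state and the model's mean. The formula in the theorem is just the conditional second moment of $\vr$. Two diagonal Gaussians that share this mean have a log-ratio of the form $a+\sum_i b_i r_i^2$. In taking its expectation we may therefore replace the forward process by the claimed optimum, and the result is a KL divergence. This comparison principle is classical for exponential families \citep{csiszar1975,koller2009}. The theorems are due to \citet{bao2022estimating}. Our contribution is the proof obtained by applying the principle to $\vr$.

The complete proof of the three theorems is in Appendix~\ref{sec:proof_main}, and the only inequality it uses is $\log t\le t-1$. It carries over to continuous timesteps (Section~\ref{sec:cont}) and full covariances (Appendix~\ref{sec:full}). Section~\ref{sec:cmp} compares it step by step with earlier derivations.

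\section{Background}
\label{sec:bg}

Let $q(\vx_0)$ be a data density on $\mathbb{R}^d$. Fix $1=\oa_0>\oa_1>\dots>\oa_N>0$, put $\ob_n=1-\oa_n$, and fix $\lambda_n\ge0$ with $\lambda_n^2\le\ob_{n-1}$. The forward process $q$ of \citet{song2021ddim} can be generated from standard Gaussian vectors $\veps_N,\vz_N,\dots,\vz_1$, independent of each other and of $\vx_0$. Set $\vx_N=\sqrt{\oa_N}\,\vx_0+\sqrt{\ob_N}\,\veps_N$ and
\begin{align}
\vx_{n-1}&=\tilde\vmu_n(\vx_n,\vx_0)+\lambda_n\vz_n, \label{eq:forward}\\
\tilde\vmu_n(\vx_n,\vx_0)&=\sqrt{\oa_{n-1}}\,\vx_0+\sqrt{\ob_{n-1}-\lambda_n^2}\;\frac{\vx_n-\sqrt{\oa_n}\,\vx_0}{\sqrt{\ob_n}}. \nonumber
\end{align}
For $n=1$ we have $\lambda_1=0$, and Eq.~(\ref{eq:forward}) holds trivially. The DDPM process has $\lambda_n^2=(1-\oa_n/\oa_{n-1})\ob_{n-1}/\ob_n$, and the DDIM process has $\lambda_n=0$. We write
\begin{align*}
\veps_n=\frac{\vx_n-\sqrt{\oa_n}\,\vx_0}{\sqrt{\ob_n}},\qquad
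\gamma_n=\sqrt{\oa_{n-1}}-\sqrt{\ob_{n-1}-\lambda_n^2}\sqrt{\frac{\oa_n}{\ob_n}},\qquad
c_n=\gamma_n\sqrt{\frac{\ob_n}{\oa_n}}.
\end{align*}
Thus $\tilde\vmu_n(\vx_n,\cdot)$ is affine with slope $\gamma_n$, and $\gamma_n>\sqrt{\oa_{n-1}}-\sqrt{\oa_n}>0$. Every noise $\veps_n$ is standard Gaussian, by downward induction from $\sqrt{\ob_{n-1}}\,\veps_{n-1}=\sqrt{\ob_{n-1}-\lambda_n^2}\,\veps_n+\lambda_n\vz_n$.

The model is a Markov chain with a fixed initial density $p(\vx_N)$ and transitions
\begin{align*}
p(\vx_{n-1}|\vx_n)=\gN(\vx_{n-1}|\vmu_n(\vx_n),\mSigma_n(\vx_n)),
\end{align*}
where $\vmu_n$ and $\mSigma_n$ are measurable and $\mSigma_n$ is positive definite. A noise prediction network $\hat\veps_n$, which for us is any measurable function, defines the mean
\begin{align}
\label{eq:param}
\hat\vmu_n(\vx_n)=\tilde\vmu_n\left(\vx_n,\frac{\vx_n-\sqrt{\ob_n}\,\hat\veps_n(\vx_n)}{\sqrt{\oa_n}}\right).
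\end{align}
We denote by $\vmu_n^*$ the mean obtained from $\hat\veps_n(\vx_n)=\E[\veps_n|\vx_n]$. Expectations are under $q$ unless marked otherwise, and squares of vectors are taken entry by entry.

Training maximizes the evidence lower bound $\lelbo(p)=\E\log\frac{p(\vx_{0:N})}{q(\vx_{1:N}|\vx_0)}$, which amounts to minimizing $\KL(q(\vx_{0:N})\|p(\vx_{0:N}))$. When two models $p^*$ and $p$ are compared, everything except their transitions cancels:
\begin{align}
\label{eq:diff}
\lelbo(p^*)-\lelbo(p)=\sum_{n=1}^N\E\,\Delta_n(\vx_n),\qquad
\Delta_n(\vx_n)=\E\left[\log\frac{p^*(\vx_{n-1}|\vx_n)}{p(\vx_{n-1}|\vx_n)}\,\middle|\,\vx_n\right].
\end{align}
Hence $p^*$ is optimal as soon as $\Delta_n\ge0$ for every competitor $p$. Appendix~\ref{sec:disc} discusses the cases where the objective is infinite.

\section{Method}
\label{sec:method}

We restate Theorems 3.1--3.3 of \citet{bao2022estimating} under their original numbers. Section~\ref{sec:joint} lets the mean and the covariance vary together, and Section~\ref{sec:imperfect} holds one of them fixed. All proofs are in Appendix~\ref{sec:proof}.

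In each case we show that the claimed optimum $p^*$ and any competitor $p$ satisfy
\begin{align}
\label{eq:gap}
\Delta_n(\vx_n)=\KL\big(p^*(\vx_{n-1}|\vx_n)\,\|\,p(\vx_{n-1}|\vx_n)\big)
\end{align}
for every $n$ and almost every $\vx_n$. Together with Eq.~(\ref{eq:diff}), this proves optimality and gives the exact loss of $p$. It also shows that the best transition at $\vx_n$ is unique.

\subsection{The Joint Optimum of the Mean and the Covariance}
\label{sec:joint}

Everything we need from the forward process is contained in the \emph{residual} of the model's mean (see Lemma~\ref{lem:res}):
\begin{align}
\label{eq:res}
\vr=\vx_{n-1}-\hat\vmu_n(\vx_n)=\lambda_n\vz_n+c_n\big(\hat\veps_n(\vx_n)-\veps_n\big).
\end{align}
When the network is perfect, $\vr$ has conditional mean zero, which leads to the first result.

\begin{theorem}
\label{thm:joint}
(Both parameters free) Among all models with diagonal covariances, the optimal one has mean $\vmu_n^*(\vx_n)$ and covariance $\diag(\vsigma_n^*(\vx_n)^2)$, where
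\begin{align*}
\vsigma_n^*(\vx_n)^2=\lambda_n^2\vone+c_n^2\big(\E[\veps_n^2|\vx_n]-\E[\veps_n|\vx_n]^2\big).
\end{align*}
\end{theorem}

Here $\log(p^*/p)$ is a combination of $1$, $r_i$ and $r_i^2$, and $p^*$ gives each of these its true conditional expectation.

\subsection{The Optimum with a Fixed Covariance or an Imperfect Mean}
\label{sec:imperfect}

If one parameter is fixed at a wrong value, $p^*$ can no longer match all of these expectations. But the competitor shares that parameter, and the unmatched terms drop out of the log-ratio. A shared covariance removes the quadratic terms.

\begin{theorem}
\label{thm:mean}
(Covariance fixed) Fix any covariances $\mSigma_n$, diagonal or not. Whatever they are, the optimal mean is $\vmu_n^*(\vx_n)$.
\end{theorem}

A shared mean removes the linear terms, and this gives the main theorem.

\begin{theorem}
\label{thm:cov}
(Mean fixed) Fix any networks $\hat\veps_n$, and let the mean be $\hat\vmu_n$ from Eq.~(\ref{eq:param}). The optimal diagonal covariance is then $\diag(\tilde\vsigma_n^*(\vx_n)^2)$, where
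\begin{align}
\tilde\vsigma_n^*(\vx_n)^2
&=\lambda_n^2\vone+c_n^2\,\E\big[(\veps_n-\hat\veps_n(\vx_n))^2\,\big|\,\vx_n\big] \label{eq:npr}\\
&=\vsigma_n^*(\vx_n)^2+c_n^2\big(\hat\veps_n(\vx_n)-\E[\veps_n|\vx_n]\big)^2. \label{eq:bias}
\end{align}
\end{theorem}

The proof of optimality never separates the bias of the network from the variance of the noise, and it does not rely on the other two theorems.

\section{Extension to Continuous Timesteps}
\label{sec:cont}

In the setting of \citet{song2021score}, the forward process solves $\mathrm{d}\vx=f(t)\vx\,\mathrm{d}t+g(t)\,\mathrm{d}\bm{w}$. It is Markov, with $q(\vx_t|\vx_s)=\gN(\vx_t|\sqrt{\alpha_{t|s}}\,\vx_s,\beta_{t|s}\mI)$, where $\alpha_{t|s}=\exp(2\int_s^tf(\tau)\,\mathrm{d}\tau)$ and $\beta_{t|s}=\int_s^tg(\tau)^2\alpha_{t|\tau}\,\mathrm{d}\tau$. Fix $0\le s<t$ with $\beta_{t|s}>0$. A Gaussian transition $p(\vx_s|\vx_t)$ is fitted by minimizing $\ell_{s,t}=\E\,\KL(q(\vx_s|\vx_t)\|p(\vx_s|\vx_t))$. The noise and the parameterized mean are now
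\begin{align*}
\veps_t=\frac{\vx_t-\sqrt{\alpha_{t|0}}\,\vx_0}{\sqrt{\beta_{t|0}}},\qquad
\hat\vmu_{s|t}(\vx_t)=\frac{\vx_t}{\sqrt{\alpha_{t|s}}}-c_{s|t}\,\hat\veps_t(\vx_t),\qquad
c_{s|t}=\frac{\beta_{t|s}}{\sqrt{\alpha_{t|s}\beta_{t|0}}}.
\end{align*}
The next statement contains Propositions 5.1 and 5.2 of \citet{bao2022estimating}.

\begin{proposition}
\label{prop:cont}
Let $\tilde\beta_{s|t}=\beta_{s|0}\beta_{t|s}/\beta_{t|0}$. Theorems~\ref{thm:joint}, \ref{thm:mean} and \ref{thm:cov} hold for $\ell_{s,t}$, with $(\vx_n,\veps_n,\hat\veps_n,\hat\vmu_n,\lambda_n^2,c_n)$ replaced by $(\vx_t,\veps_t,\hat\veps_t,\hat\vmu_{s|t},\tilde\beta_{s|t},c_{s|t})$.
\end{proposition}

The only new work is to check the analogue of Eq.~(\ref{eq:res}), which is done in Appendix~\ref{sec:proof_cont}.

\section{Comparison with Existing Proofs}
\label{sec:cmp}

Table~\ref{tab:cmp} sets our proof beside two baselines: (i) the \emph{original proof}, and (ii) the \emph{conditional KL computation} of \citet[Appendix F]{nielsen2024}. The latter is the shortest earlier argument we know that optimizes the bound itself for a fixed mean.

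\begin{table}[ht]
\centering
\caption{Steps in each proof. A dagger marks a lemma imported from \citet{bao2022analytic}.}
\label{tab:cmp}
\medskip
\small
\begin{tabular}{p{2.4cm}p{4.6cm}p{3.7cm}p{3.4cm}}
\toprule
Step & \citet{bao2022estimating} & \citet{nielsen2024} & This paper\\
\midrule
Isolate one transition & KL decomposition (Lemma 8$^\dagger$) & Bound rewritten as KL terms given $\vx_0$ & Cancellation\\
Find the moments & Law of total variance (Lemma 13$^\dagger$), conversion to noise, bias added & Average over $\vx_0$ & Square Eq.~(\ref{eq:res})\\
Evaluate the objective & Gaussian replacement (Lemma 2$^\dagger$), Gaussian KL formula & Gaussian KL formula & Not needed\\
Show optimality & Differentiation & Two derivatives & $\KL\ge0$\\
Full covariance & Minimize a trace plus a log-determinant & Not in that argument & Same proof\\
\bottomrule
\end{tabular}
\end{table}

Baseline (ii) treats one scalar variance. Applied to each state and coordinate, it would give Eq.~(\ref{eq:npr}) when $\lambda_n>0$. Its KL terms are infinite when $\lambda_n=0$, which happens at $n=1$ and throughout DDIM. In both baselines, the mean, the diagonal covariance and the full covariance each call for their own minimization. In our proof, these cases differ only in which monomials occur in the log-ratio.

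\section{Related Work}

\textbf{Optimal covariances in DPMs.} \citet{nichol2021improved} learn a diagonal covariance by gradient descent on the bound, and \citet{bao2022analytic,bao2022estimating} give the optimum in closed form. \citet{peng2024} rederive the joint optimum for the DDPM process. \citet{zhang2023} and \citet{ou2025} express the true reverse covariance through the Hessian of the log-density. More recently, \citet{xia2026} learn structured non-diagonal covariances, and \citet{akhtar2026} bound the error of the optimal full covariance. The latter also write $\vx_{n-1}$ as a linear function of $(\vx_n,\vx_0)$ plus independent noise, as in Eq.~(\ref{eq:forward}).

\textbf{Shorter derivations.} Besides \citet{nielsen2024}, the closest work is the exposition of \citet{su2022}, which we describe from memory. It fits a Gaussian to $q(\vx_0|\vx_n)$, using maximum likelihood when the mean is imperfect, and substitutes a sample from it into Eq.~(\ref{eq:forward}). This yields the formulas quickly, and Eq.~(\ref{eq:res}) is the exact counterpart of that substitution. The fit concerns $\vx_0$, so optimality for $\lelbo$ needs a further argument. Both works already measure the error from the model's own mean, and we do not claim that idea.

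\textbf{Moment matching.} Lemma~\ref{lem:cmp} is the standard argument behind the Pythagorean identity for the KL divergence \citep{csiszar1975}, the maximum entropy property of Gaussians \citep{cover2006}, and moment matching in exponential families \citep[Section 8.5]{koller2009}. \citet{bao2022analytic} brought moment matching to DPMs. They use it to replace $q$ by the Gaussian with the true mean and full covariance. That Gaussian is generally outside the allowed family, so an optimization remains. We replace $q$ by the claimed optimum inside a log-ratio, after which nothing is left to optimize.

\section{Conclusion}

We have reproved the optimal covariance theorems of \citet{bao2022estimating} from one identity for the residual and the nonnegativity of the KL divergence. An imperfect mean costs no extra work, because the log-ratio of two Gaussians with that mean has no linear term in the residual. Full covariances and continuous timesteps follow in the same way.

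\appendix

\section{Proof}
\label{sec:proof}

\subsection{Proof of Theorems~\ref{thm:joint}, \ref{thm:mean} and \ref{thm:cov}}
\label{sec:proof_main}

Fix $n$ and a state $\vx_n$ with $\E[\|\veps_n\|^2|\vx_n]<\infty$. Almost every state qualifies, because $\veps_n$ is standard Gaussian. In this subsection $\E_q$ is conditional on $\vx_n$, and we write $\hat\veps=\hat\veps_n(\vx_n)$. We regard every transition as a distribution of $\vr=\vx_{n-1}-\hat\vmu_n(\vx_n)$, so that $\Delta_n(\vx_n)=\E_q\log(p^*/p)$.

\begin{lemma}
\label{lem:res}
(Residual) Eq.~(\ref{eq:res}) holds, and
\begin{align*}
\E_q[\vr]=c_n(\hat\veps-\E_q[\veps_n]),\qquad
\E_q[\vr^2]=\lambda_n^2\vone+c_n^2\,\E_q[(\veps_n-\hat\veps)^2].
\end{align*}
All entries of $\E_q[\vr^2]$ are positive.
\end{lemma}

\begin{proof}
Subtract Eq.~(\ref{eq:param}) from Eq.~(\ref{eq:forward}). The map $\tilde\vmu_n(\vx_n,\cdot)$ has slope $\gamma_n$, and its two arguments differ by $\sqrt{\ob_n/\oa_n}\,(\hat\veps-\veps_n)$. Hence $\vr=\lambda_n\vz_n+c_n(\hat\veps-\veps_n)$. Both moments follow because $\vz_n$ is standard Gaussian and independent of $(\vx_0,\vx_n)$. Positivity holds because $c_n>0$ and $\veps_n$ has a density given $\vx_n$.
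\end{proof}

\begin{lemma}
\label{lem:cmp}
(Comparison) Let $p^*$ and $p$ be Gaussian densities, and let $F=\log(p^*/p)$. If $\E_qF=\E_{p^*}F$, then $\E_qF=\KL(p^*\|p)\ge0$, and $\E_qF=0$ only if $p=p^*$.
\end{lemma}

\begin{proof}
By definition $\E_{p^*}F=\KL(p^*\|p)$. The inequality $\log t\le t-1$ gives $F\ge1-p/p^*$, strictly wherever $p\ne p^*$, and $\E_{p^*}[1-p/p^*]=0$.
\end{proof}

To obtain Eq.~(\ref{eq:gap}), and with it each theorem, we only have to check that $\E_qF=\E_{p^*}F$.

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Take $\hat\veps=\E_q[\veps_n]$. By Lemma~\ref{lem:res}, $\E_q[\vr]=\vzero$ and the claimed optimum is $p^*=\gN(\vzero,\diag(\E_q[\vr^2]))$. For any diagonal Gaussian $p$, the function $F$ is a linear combination of $1$, $r_i$ and $r_i^2$. Each of these has the same expectation under $q$ and $p^*$, so Lemma~\ref{lem:cmp} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
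Take $\hat\veps=\E_q[\veps_n]$ again, so that the claimed optimum is $p^*=\gN(\vzero,\mSigma_n(\vx_n))$. A competitor $p$ has the same covariance, so $F$ is affine in $\vr$. Since $\E_q[\vr]=\vzero=\E_{p^*}[\vr]$, Lemma~\ref{lem:cmp} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Now $\hat\veps$ is the output of the given network. By Lemma~\ref{lem:res}, the optimum claimed in Eq.~(\ref{eq:npr}) is $p^*=\gN(\vzero,\diag(\E_q[\vr^2]))$. A competitor $p$ is also a centered diagonal Gaussian in $\vr$, so $F=a+\sum_ib_ir_i^2$ for some constants $a,b_i$. Since $\E_q[r_i^2]=\E_{p^*}[r_i^2]$, Lemma~\ref{lem:cmp} applies. Finally, Eq.~(\ref{eq:npr}) and Eq.~(\ref{eq:bias}) both expand to $\lambda_n^2\vone+c_n^2(\E_q[\veps_n^2]-2\hat\veps\,\E_q[\veps_n]+\hat\veps^2)$, with products taken entry by entry.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cont}}
\label{sec:proof_cont}

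\begin{proof}
Let $\vv=\vx_s-\sqrt{\alpha_{s|0}}\,\vx_0$ and $\vu=\vx_t-\sqrt{\alpha_{t|s}}\,\vx_s$. Then $\vx_0,\vv,\vu$ are independent, with $\vv\sim\gN(\vzero,\beta_{s|0}\mI)$ and $\vu\sim\gN(\vzero,\beta_{t|s}\mI)$. Also $\sqrt{\beta_{t|0}}\,\veps_t=\sqrt{\alpha_{t|s}}\,\vv+\vu$ and $\beta_{t|0}=\alpha_{t|s}\beta_{s|0}+\beta_{t|s}$. The residual is
\begin{align*}
\vx_s-\hat\vmu_{s|t}(\vx_t)=\vzeta+c_{s|t}\big(\hat\veps_t(\vx_t)-\veps_t\big),\qquad
\vzeta=c_{s|t}\,\veps_t-\frac{\vu}{\sqrt{\alpha_{t|s}}}.
\end{align*}
The pair $(\vzeta,\veps_t)$ is centered, jointly Gaussian and independent of $\vx_0$. The cross-covariance of $\vu/\sqrt{\alpha_{t|s}}$ and $\veps_t$ is $c_{s|t}\mI$. Therefore $\vzeta$ is uncorrelated with $\veps_t$, hence independent of $(\vx_0,\vx_t)$, and its covariance is $(\beta_{t|s}/\alpha_{t|s}-c_{s|t}^2)\mI=\tilde\beta_{s|t}\mI$.

This is Eq.~(\ref{eq:res}) with $\vzeta$ in place of $\lambda_n\vz_n$, so the proofs in Appendix~\ref{sec:proof_main} apply unchanged. Writing $q$, $p$, $p^*$ for the laws of $\vx_s$ given $\vx_t$, they give
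\begin{align*}
\KL(q\|p)=\KL(q\|p^*)+\E_qF=\KL(q\|p^*)+\KL(p^*\|p).
\end{align*}
Averaging over $\vx_t$ finishes the proof.
\end{proof}

\section{The Case of Full Covariances}
\label{sec:full}

The following statement combines Propositions B.2 and B.3 of \citet{bao2022estimating}.

\begin{proposition}
With the mean $\hat\vmu_n$ fixed, the optimal positive definite covariance is
\begin{align*}
\tilde\mSigma_n^*(\vx_n)=\lambda_n^2\mI+c_n^2\,\E\big[(\veps_n-\hat\veps_n(\vx_n))(\veps_n-\hat\veps_n(\vx_n))^\top\,\big|\,\vx_n\big].
\end{align*}
When $\hat\veps_n(\vx_n)=\E[\veps_n|\vx_n]$, this mean and covariance are jointly optimal.
\end{proposition}

\begin{proof}
We use the conventions of Appendix~\ref{sec:proof_main}. By Eq.~(\ref{eq:res}) and the independence of $\vz_n$, the displayed matrix is $\E_q[\vr\vr^\top]$. It is positive definite because $c_n>0$ and $\veps_n$ has a density given $\vx_n$. Let $p^*=\gN(\vzero,\E_q[\vr\vr^\top])$. For a centered competitor, $F$ is a linear combination of $1$ and the products $r_ir_j$, whose expectations under $q$ and $p^*$ agree. A competitor with another mean adds the terms $r_i$, whose expectations also agree when $\hat\veps=\E_q[\veps_n]$. Lemma~\ref{lem:cmp} gives both claims.
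\end{proof}

\section{Additional Discussion}
\label{sec:disc}

These remarks concern boundary cases that the original statements leave implicit.

\textbf{Infinite expectations.} Eq.~(\ref{eq:diff}) treats the log-ratios as integrable. For the KL form of the problem, this is not an extra assumption. If $\KL(q(\vx_{0:N})\|p(\vx_{0:N}))=\infty$, then $p$ cannot beat $p^*$. Otherwise, write $q_n,p_n,p_n^*$ for the laws of $\vx_{n-1}$ given $\vx_n$. Passing to the marginal of $(\vx_{n-1},\vx_n)$ and applying the chain rule shows that $\E\,\KL(q_n\|p_n)<\infty$. Since $\KL(q_n\|p_n^*)=\KL(q_n\|p_n)-\Delta_n$ and $\Delta_n\ge0$, we also have $\E\,\KL(q_n\|p_n^*)<\infty$. The negative parts of $\log(q_n/p_n)$ and $\log(q_n/p_n^*)$ always have expectation at most $1$. So both functions are integrable, and so is their difference $\log(p_n^*/p_n)$. Therefore
\begin{align*}
\KL(q(\vx_{0:N})\|p(\vx_{0:N}))=\KL(q(\vx_{0:N})\|p^*(\vx_{0:N}))+\sum_{n=1}^N\E\,\KL(p_n^*\|p_n).
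\end{align*}

\textbf{The DDIM process.} If $\lambda_n=0$ for some $n\ge2$, then $q(\vx_{0:N})$ is concentrated on a proper subspace, and its divergence from every model is infinite. Eq.~(\ref{eq:gap}) still holds with both sides finite. The stated formulas thus still give the unique maximizer of $\E[\log p(\vx_{n-1}|\vx_n)|\vx_n]$ in each family, at almost every state.

\textbf{Data without a density.} In proving Eq.~(\ref{eq:gap}), we used the density of $\vx_0$ only to see that the claimed covariance is positive definite. Whenever it is, Eq.~(\ref{eq:gap}) holds for an arbitrary data distribution. No moment condition on the data is needed.

\end{document}
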